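# THE BEST POSSIBLE ACCURACY OF SCENARIO-BASED CVaR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Value-at-Risk (CVaR) is commonly minimized by a linear program with $J$ scenarios and an auxiliary threshold, whose optimal value is the Value-at-Risk (VaR). We ask how accurate this program can be when the scenarios and their probabilities are chosen freely. In particular, can minimization over the threshold make it more accurate than the quadrature on which it is built? We consider losses affine in $n$ free positions, which range over a compact convex set with interior. The random coefficients have a smooth, positive, suitably decaying density, for instance a normal one, and the confidence level is fixed.

For $n=1$, the best uniform CVaR error has exact order $J^{-4}$, the square of the best quadrature error. For every $n\ge2$, it has exact order $J^{-2}$; the obstruction to any gain is topological. The best errors in the optimal positions, in the worst case over mean returns, have orders $J^{-2}$ and $J^{-1}$. The gain for $n=1$ has a price: unless VaR is affine in the position, the product of the VaR and CVaR errors is at least of order $J^{-4}$. Constants depend on the problem. As an example, 181 explicit weighted scenarios give the optimal CVaR of the Uryasev–Rockafellar normal benchmark within 0.05%.

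## 1 Introduction

Uryasev and Rockafellar [18] showed that CVaR can be minimized, and VaR calculated at the same time, by minimizing one convex function of the positions and a threshold. With finitely many scenarios this is a linear program. They tested it on three normally distributed instruments and found that Sobol points perform better than pseudo-random points. They also applied it to hedges with one and with several instruments. We ask what the *best* scenarios can achieve. The answer separates one-instrument hedges from all larger problems.

Earlier estimates treat scenario selection as quadrature for the expected excess loss. For a fixed portfolio with $d$ risk factors, and under regularity conditions, randomized quasi-Monte Carlo has root mean square error $O(J^{-1/2-1/(4d-2)+\theta})$ for each $\theta>0$ [8]. Its uniform consistency is proved in [13], and sampling concentrated on the tail is developed in [6]. With $n$ free positions, the expected excess loss is a restriction of the support function of a zonoid in $\mathbb R^{n+2}$. Zonoid approximation gives the uniform rate $J^{-1/2-3/(2n+2)}$ [12, 16], which is optimal for zonoids in general [4]. Very smooth functions can be approximated in $L^2$ by sums of $J$ hinge functions with error $O(J^{-2}\log J)$ [17]. However, the weights there have both signs, so they do not define scenarios.

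Lower bounds for quadrature do not answer our question. Only the minimum over the threshold has to be accurate, and the scenarios need not resemble the true distribution. The CVaR of a scenario model is the support function of a hyperplane section of a zonotope, and such a section can have order $J^{n+1}$ faces [2, 3]; see also [15]. Counting faces gives only the lower bound $J^{-2-2/n}$.

For affine losses with smooth positive densities, as specified in Section 2, we show that this counting bound is attained for $n=1$. For every $n\geq 2$ it is not attained, and the true order is $J^{-2}$. We know of no earlier determination of either order.

Several ideas are borrowed. The expansion on a shifted frequency lattice, followed by one-dimensional approximation, follows [17]; we add positivity and the constraint on total probability. Working along lines transversal to the kink is related to preintegration [7]. A zigzag crossed by a thin family of lines is the mechanism behind the zonotopes with large sections in [3, 15]. The use of folding to gain accuracy appears in [1, 19].

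## 2 Approach

Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior. The loss is
$$f(x,y)=b+a^Tx,\qquad y=(a,b)\in\mathbb R^n\times\mathbb R .$$
A hedge of a fixed book with $n$ instruments has this form. So does a portfolio of $n+1$ instruments with a budget constraint. We assume that $y$ has a positive $C^\infty$ density $p$ and that, for some $s>n+2$ and every multi-index $\nu$,
$$|\partial^\nu p(y)|\le C_\nu(1+|y|)^{-s-|\nu|}. \tag{1}$$
This covers nondegenerate normal distributions, their finite mixtures, and Student distributions with more than one degree of freedom.

Fix $\beta\in(0,1)$ and put
$$G(x,\alpha)=\mathbb E\,(f(x,y)-\alpha)^+,\qquad F(x,\alpha)=(1-\beta)\alpha+G(x,\alpha).$$
For any distribution with finite mean, the VaR $v(x)$ is the smallest minimizer of $F(x,\cdot)$, and the CVaR equals
$$g(x)=(1-\beta)^{-1}\min_\alpha F(x,\alpha);$$
see [14, 18]. By (1), $G$ is $C^\infty$, with positive definite Hessian
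$$\int (a,-1)(a,-1)^T\,p(a,\alpha-a^Tx)\,da .$$
Therefore $v$ and $g$ are $C^\infty$. The Hessian of $g$ is a positive multiple of a Schur complement of this matrix, so it is positive definite too.

A *model* $S$ consists of at most $J$ arbitrary points $y_j=(a_j,b_j)$ with probabilities $\pi_j$. It defines functions $G_S,F_S,v_S,g_S$. Minimizing $g_S$ over a polyhedron is the linear program of [18], with $\pi_j$ in place of $1/J$. By linear programming duality,
$$g_S(x)=\max_{q\in\Delta}\sum_j q_jf(x,y_j),\qquad \Delta=\Big\{q:\ 0\le q_j\le \frac{\pi_j}{1-\beta},\ \sum_jq_j=1\Big\}. \tag{2}$$

We measure errors in the three quantities tabulated in [18]. The CVaR and VaR errors are
$$\varepsilon(S)=\sup_X|g_S-g|,\qquad \eta(S)=\sup_X|v_S-v| .$$
The position error $d(S)$ is the supremum, over $r\in\mathbb R^n$, of the distance between the minimizer of $g(x)-r^Tx$ on $X$ and any minimizer of $g_S(x)-r^Tx$ on $X$. The vector $r$ represents a revision of the mean returns. Strong convexity of $g$ on $X$ gives
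$$d(S)\le C\sqrt{\varepsilon(S)}. \tag{3}$$
Unless stated otherwise, constants may depend on $n,p,X,\beta$, but not on $J$ or $S$.

For fixed $x$, the function $G_S(x,\cdot)$ has at most $J$ breakpoints. Its error on any fixed interval is therefore at least $cJ^{-2}$. We will attain this order in every dimension by placing the scenarios on parallel lines.

The function $g_S$, however, evaluates $F_S$ along the graph of $v_S$. If this graph is a zigzag, it can cross the same scenario many times. For $n=1$ this produces order $J^2$ useful breakpoints. For $n\ge2$ we will show that an accurate model must have a kink of size at least $c/J$, however its VaR oscillates.

## 3 Key Formal Results

**Theorem 3.1** *Under the assumptions of Section 2, with infima taken over all models with at most $J$ scenarios,*
$$\inf\varepsilon(S)\asymp J^{-4},\quad \inf d(S)\asymp J^{-2}\qquad\text{if } n=1,$$
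$$\inf\varepsilon(S)\asymp J^{-2},\quad \inf d(S)\asymp J^{-1}\qquad\text{if } n\ge2 .$$

The proof is completed at the end of the section. We begin with two lemmas for the upper bounds.

Write $z=(x,\alpha)$ and fix a cube $Q=[-R,R]^{n+1}$. For $a\in\mathbb R^n$, put
$$r_a(z)=\alpha-a^Tx,\qquad D_a=R(1+\|a\|_1)+1,\qquad I_a=[-D_a,D_a].$$
A *line sum* is a function on $Q$ of the form
$$\sum_{k\ge1}\int_{I_{a_k}}(b-r_{a_k}(z))^+\rho_k(b)\,db,$$
where $\rho_k\ge0$, $|a_k|=O(k)$, and $\|\rho_k\|_\infty$ decreases faster than every power of $k$. It is the function $G$ of a measure on parallel segments, with mass $\sum_k\int\rho_k$.

A smooth convex function of $r_a\in I_a$ is a line sum plus an affine function. Indeed, for $r\in I_a$,
$$\phi(r)=\phi(D_a)+\phi'(D_a)(r-D_a)+\int_{I_a}(b-r)^+\phi''(b)\,db. \tag{4}$$

**Lemma 3.1** *The measure of a given line sum can be replaced by at most $N$ atoms, without increasing its mass, so that the sum changes by $O(N^{-2})$ on $Q$.*

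**Proof.** Divide $I_{a_k}$ into $N_k=\lfloor N/(2k^2)\rfloor$ equal cells, and concentrate the mass of each cell at its barycenter. Drop the segment if $N_k=0$. The integrand is affine in $b$ on all cells but at most one. In either case, the $k$th term changes by at most $\|\rho_k\|_\infty|I_{a_k}|^2(4k^2/N)^2$. These bounds sum to $O(N^{-2})$, and $\sum N_k\le N$. $\diamond$

Call the $3^n$ slopes $a\in\{0,\pm\sqrt{3/2}\}^n$ *anchors*. The average of $r_a^2$ over the anchors is $|z|^2$. These squares span the quadratic forms, because a quadratic polynomial vanishing on this grid is zero. Hence every quadratic form near $|z|^2$ is a combination of them with positive coefficients.

**Lemma 3.2** *There are $\gamma,C_0>0$, depending only on $n$ and $R$, with the following property. If $H\in C^\infty(2Q)$ and $\|H-|z|^2\|_{C^{n+4}(2Q)}\le\gamma$, then on $Q$ the function $H$ is an affine function plus a line sum. The affine coefficients and the mass are bounded by $C_0$. The first $3^n$ slopes are the anchors, and their densities are positive constants.*

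**Proof.** Multiply $H-|z|^2$ by a fixed cutoff which equals 1 on $Q$ and is supported inside $2Q$. Expand the product in the orthogonal basis $e^{i\xi^Tz}$, where $\xi\in\frac{\pi}{2R}\big(\mathbb Z^n\times(\mathbb Z+\frac12)\big)$. On $Q$ this gives
$$H(z)=\Big[|z|^2-\tfrac12\sum_\xi B_\xi(\xi^Tz)^2\Big]+\sum_\xi B_\xi\Big[\cos(\xi^Tz+\theta_\xi)+\tfrac12(\xi^Tz)^2\Big],$$
with sums over $\xi_{n+1}>0$. Here $0\le B_\xi\le C\gamma|\xi|^{-n-4}$, and $B_\xi$ decreases faster than every power of $|\xi|$.

For small $\gamma$, the first bracket is a positive combination of the anchor squares. In each remaining term, $\xi^Tz=\xi_{n+1}r_a(z)$ for a slope with $|a|\le C|\xi|$ and $\xi_{n+1}D_a\le C|\xi|$. That term is a convex function of $r_a$. In its representation (4), the density, the mass and the affine coefficients are all at most $CB_\xi|\xi|^2$, which is summable. List the anchors first, and then the frequencies in order of increasing length. $\diamond$

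**Theorem 3.2** *For every $n\geq1$ and $[\beta_0,\beta_1]\subset(0,1)$, there are models with*
$$\varepsilon(S)=O(J^{-2}),\qquad \eta(S)=O(J^{-1}),$$
*simultaneously for all $\beta\in[\beta_0,\beta_1]$. For each $\theta>0$, there are models with $J$ equally likely scenarios, repetitions allowed, for which these bounds are $O(J^{-2+\theta})$ and $O(J^{-1+\theta/2})$.*

**Proof of Theorem 3.2.** Choose $Q$ to contain all $(x,\alpha)$ with $x\in X$ and $|\alpha-v(x)|\le1$, for all the levels considered. Call $y$ *high* if $f(x,y)>\alpha$ throughout $Q$, and *low* if $f(x,y)<\alpha$ throughout $Q$. Both sets are nonempty, open and convex. On $Q$, low mass contributes nothing to $G$, and high mass may be concentrated at its barycenter.

*Step 1: an exact representation.* Write $p=p_++p_-+\lambda p_0+p_1$, with the following choices.

- The functions $0\le p_\pm\le p/3$ are nonzero smooth bumps, compactly supported in the high and low sets, respectively.
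- We take $p_0(a,b)=\omega(a)\chi(b)$. Here $\omega$ is a smooth compactly supported density with mean zero and identity covariance. The function $\chi\ge0$ is smooth, has compact support, and equals 2 on $I_a$ for all $a$ in the support of $\omega$.

For small $\lambda>0$ we have $p_1\ge0$. On $Q$, the term $\lambda p_0$ contributes $\lambda|z|^2$ to $G$, plus an affine function of size $O(\lambda)$.

Let $G_1$ be the contribution of $p_1$. Integrate first in $b$. By (1), the result is a continuous integrable function of $a$ with values in $C^{n+4}(2Q)$. Hence some finite Riemann sum $G_2$ in the variable $a$ approximates $G_1$ within $\gamma\lambda$ in this norm, and approximates the mass of $p_1$ within $\lambda$.

Apply Lemma 3.2 to $H=|z|^2+(G_1-G_2)/\lambda$. The affine terms left over in $G$ are $O(\lambda)$. They are absorbed by small changes in the mass and location of the high atom representing $p_+$. On the finitely many lines of $G_2$, merge the mass above $I_a$ into that atom and discard the mass below $I_a$. We obtain
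$$G(z)=\pi_+\big(f(x,y_+)-\alpha\big)+\text{a line sum},\qquad z\in Q, \tag{5}$$
where $y_+$ is high and $\pi_+>0$. The first $3^n$ segments are anchors with positive constant densities. The total mass is at most $1-\int p_-+O(\lambda)$. Fix $\lambda$ so that this is less than 1.

*Step 2: arbitrary probabilities.* Apply Lemma 3.1 with $N=J-2$, and put the unused probability on one low scenario. Then $G_S-G=O(J^{-2})$ on $Q$.

*Step 3: equal probabilities.* We may assume that $\theta<1$ and that $J$ is large. Put $M=\lceil J^{\theta/5}\rceil$. Dropping the segments with $k>M$ changes (5) by $O(J^{-2})$.

Add $M^{-4}$ to each remaining density. This adds the polynomial
$$\tfrac12M^{-4}\sum_{k\le M}(D_{a_k}-r_{a_k})^2,$$
whose coefficients are $O(1/M)$. Cancel its quadratic part by changing the anchor densities by constants of size $O(1/M)$. Cancel the remaining affine part by adjusting $\pi_+$ and $y_+$.

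Next make $\pi_+$ a multiple of $1/J$, by moving a mass smaller than $1/J$ to the upper endpoint of the first segment. This endpoint is high, so a shift of $y_+$ by $O(1/J)$ keeps the function unchanged. After these operations $y_+$ is still high, the total mass is below 1, and all densities are at least $M^{-4}$.

Starting from its upper end, cut each segment into cells of mass $1/J$. Every cell, including a final incomplete one, has length at most $M^4/J<1$. The incomplete cell is therefore low and can be discarded. Concentrating the other cells at their barycenters costs at most $M^4/J^2$ per segment. Complete the model with copies of a low scenario. Then $G_S-G=O(M^5J^{-2})=O(J^{-2+\theta})$ on $Q$.

*Step 4: minimization.* For $x\in X$ and $|\alpha-v(x)|\le1$,
$$F(x,\alpha)-F(x,v(x))\ge c(\alpha-v(x))^2,$$
uniformly in the level. Suppose $|G_S-G|\le e$ on $Q$, with $e$ small. By convexity, all minimizers of $F_S(x,\cdot)$ lie within $2\sqrt{e/c}$ of $v(x)$, and the two minimum values differ by at most $e$. $\diamond$

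**Theorem 3.3** *If $n=1$, there are models with $\varepsilon(S)=O(J^{-4})$.*

**Proof of Theorem 3.3.** After an affine change of variable, $X=[0,1]$. Put
$$\psi=(g'')^{1/3},\qquad R=2+\max_{[0,1]}\psi,\qquad Q=[-R,R]^2 .$$

*Step 1: from hinges to scenarios.* Consider a function
$$\kappa\alpha+\ell(x)+\sum_{j=1}^M c_j(\ell_j(x)-\alpha)^+, \tag{6}$$
with $c_j\ge0$ and with $\ell,\ell_j$ affine. Suppose that for each $x\in X$ it has a minimizer $\alpha\in(-R,R)$. Then its minimum is the CVaR of a model with $M+2$ scenarios.

To see this, take $\Lambda$ large and put $\tilde\ell=\ell-(\Lambda-\kappa)R$. Use the losses

- $\Lambda\ell_j+\tilde\ell$, with probabilities $(1-\beta)c_j/\Lambda$;
- $\Lambda R+\tilde\ell$, with probability $(1-\beta)(1-\kappa/\Lambda)$;
- $-\Lambda R+\tilde\ell$, with the remaining probability.

For large $\Lambda$ these probabilities are nonnegative. For $|\alpha|\le R$, the quantity $F_S(x,\Lambda\alpha+\tilde\ell(x))/(1-\beta)$ equals (6). By convexity the minima agree.

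*Step 2: a thin family of lines.* Choose $\lambda>0$ with $\psi>2\lambda$ on $[-4R,4R]$, and let $\Psi''=\psi-2\lambda$. For $0<\mu\le1$, define
$$\varphi(x)=\mu^{-2}\Psi(x)+\lambda x^2,\qquad \Gamma(x,u)=\tfrac12\psi(x)u^2+\varphi(x).$$
By Taylor's formula, as $\mu\to0$,
$$\Gamma(x,u)-\frac{\Psi(x+\mu u)+\Psi(x-\mu u)}{2\mu^2}\ \longrightarrow\ \lambda(x^2+u^2)\quad\text{in }C^5(2Q).$$
The two subtracted terms are convex functions of $r_{-1/\mu}$ and $r_{1/\mu}$. Fix a small $\mu$. By (4) and Lemma 3.2, $\Gamma$ is an affine function plus a line sum on $Q$. By Lemma 3.1, there is a function $\Gamma_N$ of the form (6), with at most $N$ hinges, such that
$$\Gamma_N-\Gamma=O(N^{-2})\quad\text{on }Q. \tag{7}$$

*Step 3: a zigzag.* Let $N$ be large. Put $h=1/N$, $x_i=ih$, $\psi_i=\psi(x_i)$, and
$$L_i(x)=(-1)^i\psi_i(x-x_i),\qquad i=0,\dots,N.$$
The lines $L_i$ and $L_{i+1}$ cross at a point $t_i\in(x_i,x_{i+1})$. Set $t_{-1}=0$, $t_N=1$ and $T_i=[t_{i-1},t_i]$. On $T_i$ we have $|x-x_i|\le2h/3$. Let $\zeta$ be the continuous function equal to $L_i$ on $T_i$. We claim that
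$$(-1)^i(L_i-\zeta)\ \text{ is }\le0\text{ to the left of }T_i\text{ and }\ge0\text{ to the right of }T_i. \tag{8}$$
On $T_{i\pm1}$ this holds because adjacent slopes have opposite signs. If $|k-i|\ge2$, then $\psi_k\le\psi_i+C|k-i|h\le|k-i|\psi_i$. So on $T_k$,
$$|L_i|\ge\tfrac23|k-i|\psi_ih\ge\tfrac23\psi_kh\ge|\zeta| ,$$
which proves (8).

Put $w=\psi\zeta$. For large $N$, the function $(-1)^iw$ increases on $T_i$; let $c_i$ be its increment there. Define a continuous function $q_i$ which is constant on each side of $T_i$ and satisfies $q_i'=w'$ on $T_i$. It runs from $0$ to $c_i$ for even $i$, and from $c_i$ to $0$ for odd $i$. Then $\sum_iq_i=w+\kappa$ for a constant $\kappa$. Also, by (8),
$$q_i(L_i-\zeta)=c_i(L_i-\zeta)^+ .$$

Now define
$$\Theta(x,\alpha)=h^2\Gamma(x,\alpha/h)+\kappa\alpha+\sum_ic_i(L_i(x)-\alpha)^+,\qquad g_0(x)=\Theta(x,\zeta(x)).$$
The first term of $\Theta$ equals $\frac12\psi\alpha^2+h^2\varphi$. Since $c_i(L_i-\alpha)^+\ge q_i(L_i-\alpha)$, with equality at $\alpha=\zeta$,
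$$\Theta(x,\alpha)-g_0(x)\ge\tfrac12\psi(\alpha^2-\zeta^2)-w(\alpha-\zeta)=\tfrac12\psi(\alpha-\zeta)^2. \tag{9}$$

Differentiate the identity $g_0=\frac12\psi\zeta^2+h^2\varphi+\kappa\zeta+\sum q_i(L_i-\zeta)$ inside one of the intervals. The coefficient of $\zeta'$ vanishes, and so does every product $q_i'(L_i-\zeta)$. Thus
$$g_0'=\tfrac12\psi'\zeta^2+h^2\varphi'+\sum_iq_iL_i' .$$
This expression is continuous, so $g_0$ is $C^1$. On $T_i$, the function $g_0$ differs from $\frac12\psi L_i^2+h^2\varphi$ by an affine function. Therefore
$$\begin{aligned}g_0''(x)&=\psi_i^2\big[\psi(x)+2\psi'(x)(x-x_i)\big]+O(h^2)\\&=\psi_i^3+3\psi_i^2\psi'(x_i)(x-x_i)+O(h^2)=g''(x)+O(h^2).\end{aligned} \tag{10}$$
The cube root in the definition of $\psi$ was chosen to make the first-order terms agree.

*Step 4: correction.* By (10), we can choose $\omega=1-C_1h^2$ so that the $C^1$ function $e=g-\omega g_0$ satisfies $0\le e''\le C_2h^2$ on each $T_i$. Its linear interpolant at the points $x_i$ has error $O(h^4)$. This interpolant is an affine function plus
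$$\sum_{i=1}^{N-1}e_i(x-x_i)^+,\qquad e_i\ge0,\quad \sum e_i=O(h^2).$$
Replace $(x-x_i)^+$ by $(x-x_i-h\alpha)^+$, which is a hinge of the type in (6). On the strip $|\alpha|\le Rh$ this costs another $O(h^4)$. By (7), so does replacing $\Gamma$ by $\Gamma_N$ in $\Theta$.

We obtain a function of the form (6), with at most $3N$ hinges, which is within $O(h^4)$ of $\omega\Theta+e$ on the strip. By (9), $\omega\Theta+e$ has minimum $g(x)$ at $\alpha=\zeta(x)$. It exceeds this minimum by at least $ch^2$ at the points $\zeta(x)\pm h$, which lie in the strip. So the new function has a minimizer between these points, and its minimum is $g(x)+O(h^4)$. Step 1 gives a model with $3N+2$ scenarios. $\diamond$

The next theorem shows that this rate is optimal. It also shows that such accuracy in CVaR is incompatible with a convergent VaR, unless VaR is affine.

**Theorem 3.4** *If $n=1$, every model satisfies $d(S)\ge cJ^{-2}$. If, in addition, $v$ is not affine on $X$, then every model satisfies*
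$$\varepsilon(S)\,\eta(S)\ge cJ^{-4}.$$

**Proof of Theorem 3.4.** By (2), $g_S$ is affine wherever the order of the scenario losses is fixed. So it is affine on an interval of length at least $|X|/J^2$. If $r$ is its slope there, the whole interval minimizes $g_S(x)-rx$. This proves the first assertion. By (3), it also proves the second when $\eta=\eta(S)\ge1$.

Now let $\eta<1$, and choose an interval $I\subset X$ on which $|v''|\ge c$. We have $\eta>0$, since $v_S$ is piecewise affine. For each $j$, the set
$$\{x\in I:|f(x,y_j)-v(x)|\le\eta\}$$
consists of at most two intervals, each of length $O(\sqrt\eta)$.

Divide $I$ into $K=\lceil\eta^{-1/2}\rceil$ equal parts. Each of the sets above meets a bounded number of parts. Hence some part meets only $M\le CJ/K$ of them. Here $M\ge1$, since $v_S(x)$ is always one of the scenario losses.

On this part, each of the other scenarios stays strictly on one side of $v_S$. Breakpoints of $g_S$ can therefore occur only where two of the $M$ loss lines cross. Thus $g_S$ is affine on an interval of length
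$$l\ge|I|/(KM^2)\ge cK/J^2.$$
An affine function differs from $g$ by at least $l^2\min_Xg''/16$ somewhere on such an interval. Consequently $\varepsilon(S)\ge cK^2J^{-4}\ge c\,\eta^{-1}J^{-4}$. $\diamond$

The lower bound for several positions rests on the following property of scenario models. It involves no true distribution, and its constant is independent of the level and of the probabilities.

**Theorem 3.5** *Let $n=2$, let $S$ be any model with at most $J$ scenarios, and let $\delta>0$. Suppose that every point of a disc of radius $R$ belongs to some subdifferential $\partial g_S(x)$ of diameter at most $\delta$. Then*
$$R\le 11000\,J\delta .$$

**Proof of Theorem 3.5.** Put $c_j=\pi_j/(1-\beta)$, omitting scenarios of probability zero. By (2), $\partial g_S(x)$ consists of the vectors $\sum q_ja_j$ with $q$ optimal at $x$. Let $D$ be a closed square of side $R$ concentric with the disc.

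*Step 1: continuous dual weights.* For $u\in D$, consider the polytope $\{q\in\Delta:\sum q_ja_j=u\}$. Maximize $\sum q_jb_j$ over it, then $q_1$, then $q_2$, and so on. This selects a vertex $q(u)$. The polytope is cut from a box by three equations. Hence at most three coordinates of $q(u)$ are *fractional*, meaning $0<q_j<c_j$.

By Hoffman's bound [9], the nonempty sections of a polytope by a fixed system of linear equations depend Lipschitz continuously on the right-hand side. Applying this to each successive maximization shows that $q(u)$ is continuous. For all $u,u'\in D$ and $z\in\mathbb R^2$,
$$u-u'=\sum_j\big(q_j(u)-q_j(u')\big)(a_j-z). \tag{11}$$

Put $s_j=\min(q_j,c_j-q_j)$. Take $x$ with $u\in\partial g_S(x)$ as in the hypothesis. Then $q(u)$ is optimal at $x$. We can transfer the weight $\min(s_j,s_k)$ between coordinates $j$ and $k$ in either direction and remain in $\Delta$. Both resulting vectors are optimal, since their midpoint is. Hence
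$$2\min(s_j,s_k)\,|a_j-a_k|\le\delta.$$
In particular, if $s_k$ is the largest of these numbers, then $s_j|a_j-a_k|\le\delta/2$ for all $j$.

Triangulate $D$ finely, assign such a slope $a_k$ to each vertex, and interpolate linearly. By uniform continuity of the $s_j$ and convexity of the norm, the resulting map $A:D\to\mathbb R^2$ satisfies
$$s_j(u)\,|a_j-A(u)|\le\delta\qquad\text{for all }u\text{ and }j.$$

Suppose $u,u'$ lie in a connected set which $A$ maps into $E$. Then
$$|q_j(u)-q_j(u')|\ \operatorname{dist}(a_j,E)\le2\delta. \tag{12}$$
Indeed, if this distance is $\rho>0$, the range of $q_j$ on the connected set is an interval contained in $[0,\delta/\rho]\cup[c_j-\delta/\rho,c_j]$.

*Step 2: a large triangle of level curves.* Put $\tau=2J\delta$. We may assume $R\ge100\tau$. Suppose $A$ maps a connected set into a line with unit normal $e$. By (12), and (11) with $z$ on that line, $e^Tu$ varies by at most $\tau$ on the set.

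Draw an equilateral triangle of side $R/5$ concentric with $D$, and let $e_1,e_2,e_3$ be the unit normals of its sides. Along each side, center a rectangle of length $R/2$ and width $2\tau$. These rectangles lie in $D$.

A continuous function on a rectangle has a level-set component joining two opposite sides. To verify this, take the components of the preimages of the intervals $((k-1)t,(k+1)t)$, $k\in\mathbb Z$. They form an open cover in which no point lies in three sets. By Lebesgue's covering theorem [10], one of them meets two opposite sides. Take a Hausdorff limit of their closures along a sequence $t\to0$.

Apply this to $e_i^TA$ on the $i$th rectangle. The component cannot join the long sides, which are $2\tau$ apart. Since $A$ is piecewise linear, the component contains a polygonal arc $\gamma_i$ joining the short sides. Any two of the rectangles cross each other completely, so their arcs meet, within $2\tau$ of a vertex of the triangle. Choose $u_1\in\gamma_2\cap\gamma_3$ and $u_2\in\gamma_1\cap\gamma_3$. Then
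$$|u_1-u_2|\ge R/5-4\tau\ge R/10. \tag{13}$$

The map $A$ sends $\gamma_i$ into a line $\Lambda_i$ with normal $e_i$. These lines meet at angles of $60^\circ$. We will use the fact that a point within $t$ of two such lines is within $2t$ of their intersection. Put
$$z_1=A(u_1)\in\Lambda_2\cap\Lambda_3,\qquad z_2=A(u_2)\in\Lambda_1\cap\Lambda_3,\qquad\sigma=|z_1-z_2|.$$

If $\sigma=0$, apply (12) to $\gamma_3$ and to $\gamma_1\cup\gamma_2$. This gives $|q_j(u_1)-q_j(u_2)|\,|a_j-z_1|\le4\delta$. By (11), $|u_1-u_2|\le4J\delta$, and (13) proves the theorem. From now on, let $\sigma>0$.

*Step 3: an intermediate point.* Let $z$ lie in the open segment between $z_1$ and $z_2$. Let $\Lambda$ be the line through $z$ parallel to $\Lambda_1$. Let $P$ be the closed half-plane bounded by $\Lambda$ which contains $\Lambda_1$; it does not contain $z_1$. Denote by $U$ the component of $A^{-1}(P)$ containing $\gamma_1$, and by $V$ the component of $D\setminus U$ containing $u_1$.

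A square is unicoherent: two closed connected sets covering it have connected intersection [11]. The sets $\overline V$ and $D\setminus V$ are such a pair. So the relative boundary $\Sigma$ of $V$ is connected. Moreover, $\Sigma$ lies in the relative boundary of the closed set $U$, and therefore $A(\Sigma)\subset\Lambda$.

Both $\gamma_2$ and $\gamma_3$ join $u_1$ to $U$, so both meet $\Sigma$. Choose $u\in\Sigma\cap\gamma_3$. Then $A(u)=z$. For $k=1,2$ and every $j$, we claim that
$$|q_j(u)-q_j(u_k)|\,\min\big(|a_j-z|,|a_j-z_k|\big)\le12\delta. \tag{14}$$
Suppose the first factor is nonzero, and put $t=2\delta/|q_j(u)-q_j(u_k)|$.

For $k=1$, the two points are joined by $\gamma_3$ and by $\Sigma\cup\gamma_2$. By (12), $a_j$ is within $t$ of $\Lambda_3$ and of $\Lambda\cup\Lambda_2$. So it is within $2t$ of $z$ or $z_1$.

For $k=2$, the two points are joined by $\gamma_3$, by $\Sigma\cup\gamma_2\cup\gamma_1$, and by $U$. The first two connections place $a_j$ within $2t$ of $z$, $z_1$ or $z_2$. The third places it within $t$ of $P$. If $a_j$ is within $2t$ of $z_1$, then
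$$\tfrac{\sqrt3}2|z-z_1|=\operatorname{dist}(z_1,P)\le3t,$$
and so $|a_j-z|\le6t$. This proves (14).

*Step 4: averaging.* Let $N_k$ be the set of indices with $|a_j-z|<|a_j-z_k|$. Use (11) with center $z_k$. For $j\in N_k$, use $|a_j-z_k|\le|a_j-z|+\sigma$. Then (14) gives
$$|u-u_k|\le12J\delta+\sigma\sum_{j\in N_k}|q_j(u)-q_j(u_k)|.$$
At most six indices are fractional at $u$ or $u_k$. For all the others, $|q_j(u)-q_j(u_k)|$ equals $0$ or $c_j$. So, by (14), the last sum is at most
$$\sum_jc_j\,\mathbf 1\{c_j|a_j-z|\le12\delta\}+\frac{72\delta}{\min_j|a_j-z|}. \tag{15}$$

Choose $z$ uniformly on the segment. The first term of (15) has mean at most $24J\delta/\sigma$, so it exceeds $72J\delta/\sigma$ with probability at most $1/3$. Also, $\min_j|a_j-z|<\sigma/(6J)$ with probability at most $1/3$. Hence there is a $z$ for which (15) is at most $504J\delta/\sigma$.

For this $z$ we have $|u-u_k|\le516J\delta$ for both $k$. Together with (13), this gives $R\le10320J\delta$. $\diamond$

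**Proof of Theorem 3.1.** By (3) and Theorems 3.2–3.4, it remains to prove $d=d(S)\ge c/J$ for $n\ge2$. We may assume that $d$ is below a small constant. Fix a closed two-dimensional disc $B$, with center $x_0$, in the interior of $X$.

Let $x\in B$ and $r\in\partial g_S(x)$. Then $x$ solves the scenario problem with the vector $r$. The true solution $x'$ is within $d$ of $x$, and hence is interior to $X$. Thus $r=\nabla g(x')$ and $|r-\nabla g(x)|\le Cd$.

Restrict both functions to the plane of $B$. The restriction of $g_S$ is the CVaR of a model with two positions. By (2), its subgradients are the projections of the original ones. So on $B$ its subdifferentials have diameter at most $2Cd$, and $g_S-g$ is Lipschitz with constant $Cd$.

By strong convexity, there is $R>0$, independent of $S$, with the following property for small $d$. If $u$ is within $R$ of the gradient of the restricted $g$ at $x_0$, then $g_S(x)-u^Tx$ is larger on the boundary circle of $B$ than at $x_0$. Its minimum on $B$ is then attained at an interior point, where $u$ is a subgradient. Theorem 3.5 gives $R\le22000\,CJd$. $\diamond$

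## 4 Application Examples

### 4.1 Explicit Scenarios for a Normal Portfolio

The construction in Theorem 3.2 does not give small constants. For normal returns and a high confidence level, the same order of CVaR error is reached by a simple formula.

Let $m$ instruments have normal returns with mean $\mu$ and covariance matrix $BB^T$, where $B$ has columns $B_1,\dots,B_m$. The CVaR of a portfolio $w$ is $-\mu^Tw+k_\beta|B^Tw|$, where $k_\beta$ is the CVaR of a standard normal loss.

**Proposition 4.1** *Suppose $2m(1-\beta)\le1$ and $4N^2\ge m$. Put $s_k=(k-\frac12)/N$. Give each of the return scenarios*
$$\mu\pm\frac{k_\beta}{2s_k}B_i,\qquad i=1,\dots,m,\quad k=1,\dots,N,$$
*the probability $2(1-\beta)s_k/N$, and give $\mu$ the remaining probability $1-2m(1-\beta)$. For every $w\in\mathbb R^m$, the CVaR of this model equals $-\mu^Tw+\vartheta k_\beta|B^Tw|$ for some $\vartheta\in[\vartheta_0,1]$, where*
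$$\vartheta_0=\sqrt{1-m/(4N^2)}.$$

**Proof.** The case $B^Tw=0$ is trivial. Otherwise, subtract the mean loss and scale $w$ so that $\xi=k_\beta B^Tw/2$ is a unit vector. The loss is symmetric and $\beta\ge1/2$, so its CVaR is
$$\min_{\alpha\ge0}\Big[\alpha+\sum_{i=1}^m\frac2N\sum_{k=1}^N(|\xi_i|-s_k\alpha)^+\Big].$$
We must show that this lies in $[2\vartheta_0,2]$.

The midpoint rule underestimates the integral of a convex function. Hence the value at $\alpha=1$ is at most $1+\sum\xi_i^2=2$.

For the lower bound, keep only the first $tN$ terms of the inner sum, where $t\in\{0,1/N,\dots,1\}$. This shows that the $i$th summand is at least $2t|\xi_i|-t^2\alpha$. Averaging the bounds at adjacent grid points gives the bound
$$2t|\xi_i|-\big(t^2+1/(4N^2)\big)\alpha\qquad\text{for every }t\in[0,1].$$
Take $t=\vartheta_0|\xi_i|$ and sum over $i$. The terms in $\alpha$ cancel, leaving $2\vartheta_0$. $\diamond$

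The benchmark in [18] has $m=3$, nonnegative positions summing to one, and $\beta=0.90,\ 0.95,\ 0.99$. The proposition applies at all three levels. Mean returns are below $0.01371$, and the three optimal CVaR values exceed $0.0969$. The relative error in the optimal CVaR is therefore at most $(1-\vartheta_0)(1+0.01371/0.0969)$.

| Scenarios | $J$ | Relative error in optimal CVaR |
|---|---|---|
| Sobol points, observed in [18] | 1,000 | 1.71%, 2.95%, 8.17% |
| Sobol points, observed in [18] | 20,000 | 0.06%, 0.12%, 0.57% |
| Proposition 4.1, $N=10$ | 61 | at most 0.43% |
| Proposition 4.1, $N=30$ | 181 | at most 0.048% |
| Proposition 4.1, $N=166$ | 997 | at most 0.0016% |

Table 1: Observed Errors and Proved Bounds for $\beta=0.90,\ 0.95,\ 0.99$.

These scenarios are designed for CVaR and positions, not for VaR. The example is illustrative, since the normal problem can also be solved by quadratic programming, or by compact linear programs which are not of scenario form [1].

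### 4.2 Hedging with One and Several Instruments

Let a fixed book be hedged with one instrument, and let $(a,b)$ be normal with nonsingular covariance matrix $V$. The standard deviation $\sigma(x)$ of the loss satisfies $\sigma''=\det V/\sigma^3$. The slopes of the zigzag in Theorem 3.3 are therefore determined by
$$\psi(x)=(k_\beta\det V)^{1/3}/\sigma(x).$$

By Theorem 3.1, the number of scenarios needed for uniform CVaR accuracy $\varepsilon$ has exact order $\varepsilon^{-1/4}$. Adding a second hedging instrument, with a nondegenerate joint normal distribution, raises this to $\varepsilon^{-1/2}$. Further instruments change only the constant.

For $\beta\ne1/2$, the VaR of the one-instrument hedge is not affine. By Theorem 3.4, models with CVaR error $O(J^{-4})$ have VaR error bounded away from zero. Models with VaR error $O(J^{-1})$ have CVaR error at least $cJ^{-3}$.

## 5 Concluding Remarks

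For affine losses with a smooth positive density satisfying (1), we determined the best order of accuracy of the CVaR linear program over a compact convex set of positions. Minimization over the threshold can square the quadrature error when one position is free. With two or more free positions it cannot improve the order, and a single model gives the optimal orders for CVaR and positions together with VaR error $O(J^{-1})$.

Three questions remain open. First, we have not estimated the dependence of the general upper bound on $n$. Second, the product bound in Theorem 3.4 is attained in order only if both errors can be controlled at once, and we have not determined the best CVaR error for each prescribed VaR error. Third, the rate $J^{-4}$ needs unequal probabilities. With equal probabilities and $n=1$, Dey's $O(J^{4/3})$ bound on the complexity of a level in an arrangement of lines [5] gives $\varepsilon(S)\ge cJ^{-8/3}$. The best exponent in that case lies between $2$ and $8/3$.
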